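\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Dal}{\ensuremath{\mathcal{D}al}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\now}{\mathit{now}}
\newcommand{\tm}{\mathit{time}}
\newcommand{\Seq}{\mathrm{Seq}}
\newcommand{\PA}{\mathrm{PA}^-}
\newcommand{\fr}[1]{{\downarrow}#1\,}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\dia}[1]{\langle #1\rangle}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{de}{Definition}
\newtheorem{re}{Remark}

\title{First-order Action Logic over the Real Line:\\
a Completeness Dichotomy for Sequential Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schwind's first-order action logic \Dal\ is meant for actions with durations,
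but its completeness theorem concerns structures without time. We extend the
theorem to structures whose time axis is the standard real line. The extension
covers the \emph{sequential} formulas, which quantify freely over objects but
handle instants one at a time. For every finite set of translation-invariant
timing relations with finite variability (semialgebraic relations, for
example), we prove a dichotomy. If the relations are Boolean combinations of
difference bounds and periodic constraints with a common unit, a finitary
calculus is sound and complete for sequential sentences. Otherwise their
validity is $\Pi^1_1$-hard, and no effective complete calculus exists.
\end{abstract}

\section{Introduction}

A theory of actions has to say when things happen as well as what happens.
Typical requirements are the following.
\begin{itemize}
\item A journey lasts between three and four hours.
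\item It requires that boarding has been open for the last two hours.
\item It can begin only during a fixed hour of each day.
\item The return journey lasts at least as long as the outward one.
\end{itemize}
Schwind \cite{Sch} designed the modal logic \Dal\ for reasoning about timed
actions. Its modalities are action terms with quantifiable arguments. Her main
theorem states that a Hilbert calculus is complete for a class of Kripke
structures. The time axis is introduced only afterwards, and the theorem says
nothing about validity when instants are real numbers and actions advance a
clock.

There is an obstacle to such an extension. A canonical model supplies its own
instants, which may be infinitely close together or infinitely far apart. In a
first-order language the difference from real time is usually visible:
first-order tense logic over the reals, for instance, is not recursively
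axiomatizable (see \cite{Gol}).

We show that the obstacle disappears for a class of formulas which contains the
whole untimed language of \Dal\ and expresses the first three requirements. In
these \emph{sequential} formulas, a quantified instant lies at most a bounded
distance in the past. It can be carried into a further modality or time
quantifier only when the execution has reached it. We also determine exactly
which timing relations allow completeness for these formulas, among those that
are translation invariant and have finite variability
(Theorem~\ref{main}). The comparison of durations in the fourth requirement
does not. Proofs are given in the appendix.

\section{The timed first-order action logic}

\paragraph*{Time axes}
A \emph{time axis} is a structure $\T=(\R,<,\Delta)$, where $\Delta$ is a
finite set of relations, with two properties.
\begin{itemize}
\item \emph{Translation invariance}: each map $x\mapsto x+h$ is an
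automorphism of $\T$.
\item \emph{Finite variability}: each subset of $\R$ definable in $\T$ with
parameters meets each bounded interval in a finite union of points and
intervals.
\end{itemize}
The second property is also called local o-minimality \cite{TV}. It holds when
all relations in $\Delta$ are semialgebraic, when all are definable in the real
exponential field \cite{Wil}, and when all are definable in $(\R,+,<,\Z)$
\cite{Wei}. A \emph{time condition} is any first-order formula in the language
of $\T$.

\paragraph*{Atomic formulas}
There are object variables $x,y,\dots$ and time variables $s,e,t,\dots$. Atoms
are formed from equality on each sort, the relations of $\T$, a predicate
$\now(t)$, and \emph{fluents}. A fluent is a predicate symbol whose arguments
may be of either sort. There are countably infinitely many of each type.

Function symbols on objects, including constants, are represented by their
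graphs, which we call \emph{functional} fluents. A compound term in an atom or
an action term abbreviates a variable bound to its value in the current world.

\paragraph*{Action terms and formulas}
There are countably many action symbols of each arity. An action term $A$ is
either \emph{untimed}, $b(\vec x)$, or \emph{timed}, $a(s,e,\vec x)$, with start
$s$ and end $e$. The term $a(t,d,\vec x)$ of \cite{Sch} corresponds to $s=t$,
$e=t+d$. Formulas are built from atoms by $\neg$, $\wedge$, $\forall$, $\Box$
and $[A]$. We read $\dia A$ as $\neg[A]\neg$, $[A_1;A_2]$ as $[A_1][A_2]$, and
$[\varepsilon]\phi$ as $\phi$. The freeze quantifier of \cite{AH,Hen} is the
abbreviation
\[ \fr{s}\phi \;:=\; \forall s\,(\now(s)\to\phi). \]

\subsection{Semantical characterization}

A \emph{general structure} $\M$ consists of
\begin{itemize}
\item a set $W$ of worlds with a reflexive and transitive relation $R$;
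\item a nonempty set of objects, and a structure $\T^*$ of instants
elementarily equivalent to $\T$, both common to all worlds;
\item a map $\tm:W\to\T^*$ with $\tm(w)\le\tm(w')$ whenever $wRw'$;
\item an interpretation of the fluents in each world, under which functional
fluents are graphs of total functions;
\item for each action symbol and each tuple of arguments, a transition relation
contained in $R$, such that an $a(r,r',\vec o)$-transition from $w$ to $w'$
has $\tm(w)=r$ and $\tm(w')=r'$.
\end{itemize}
Variables are rigid. The atom $\now(t)$ holds at $w$ iff the value of $t$ is
$\tm(w)$. The operators $\Box$ and $[A]$ quantify over $R$-successors and
$A$-successors respectively.

The structure is \emph{real} if $\T^*=\T$. For sentences, we write
$\Gamma\models\phi$ if $\phi$ holds at every world of every \emph{real}
structure at which $\Gamma$ holds. We call $\phi$ \emph{valid} if
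$\models\phi$.

\subsection{Axioms and inference rules}

We take classical two-sorted first-order logic with equality, with substitution
of variables for variables. We add $\mathbf K$ for each $[A]$, $\mathbf{S4}$ for
$\Box$, and the following axioms.
\[
\begin{array}{lll}
{[A1]}&\Box\alpha\to[A]\alpha\\
{[A2]}&\forall z\,[X]\alpha\to[X]\forall z\,\alpha&
 \text{$[X]$ is $\Box$ or $[A]$, and $z$ is not in $X$}\\
{[A3]}&\rho\to\Box\rho&
 \text{$\rho$ is $x=y$, $x\ne y$ or a time condition}\\
{[A4]}&\forall\vec x\,\exists!y\,F(\vec x,y)&\text{$F$ is functional}\\[3pt]
{[T1]}&\text{the sentences true in }\T\\
{[T2]}&\exists!t\,\now(t)\\
{[T3]}&\now(s)\to\Box(\now(t)\to s\le t)\\
{[T4]}&\dia{a(s,e,\vec x)}\top\to\now(s)\\
{[T5]}&[a(s,e,\vec x)]\now(e)
\end{array}
\]
The rules are modus ponens, generalization and necessitation. We write
$\Gamma\vdash\phi$ if $\bigwedge\Gamma_0\to\phi$ is derivable for some finite
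$\Gamma_0\subseteq\Gamma$.

The untimed part is the calculus of \cite{Sch} with two standard repairs.
First, $[A3]$ makes inequality rigid. Second, only variables are substituted.
If a constant $c$ may vary between worlds, the valid sentence
$\forall x\exists y\,\Box(x=y)$ has the invalid instance
$\exists y\,\Box(c=y)$.

\subsection{Soundness and completeness for general structures}

\begin{prop}\label{general}
For sentences, $\Gamma\vdash\phi$ iff $\phi$ holds at every world of every
general structure at which $\Gamma$ holds.
\end{prop}

The proof is the usual canonical model construction. With the time sort
deleted, it gives Theorem~1 of \cite{Sch} for the repaired calculus. Our problem
is to replace general structures by real ones.

\section{Temporal Action Theories over the Real Line}

A \emph{horizon} is a time condition $\eta(s,t)$ such that
$\T\models\forall s\exists u\forall t\,(\eta(s,t)\to u\le t)$. By translation
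invariance, this means that $\eta$ implies $t\ge s-c$ for some constant $c$.

In the next definition, $X$ contains the variables for instants which the
execution has visited. The set $Y$ contains at most one further time variable.

\begin{de}\label{seq}
For finite disjoint sets $X,Y$ of time variables with $|Y|\le1$, the sets
$\Seq(X,Y)$ are generated by the following clauses.
\begin{enumerate}
\item Atoms and time conditions whose free time variables lie in $X\cup Y$
belong to $\Seq(X,Y)$.
\item $\Seq(X,Y)$ is closed under $\neg$, $\wedge$ and quantification over
objects.
\item If $\psi\in\Seq(X,\emptyset)$, then $\Box\psi$ and $[b(\vec x)]\psi$
belong to $\Seq(X,Y)$.
\item If $s,e\in X\cup Y$ and $\psi\in\Seq(X\cup\{s,e\},\emptyset)$, then
$[a(s,e,\vec x)]\psi\in\Seq(X,Y)$.
\item If $s\notin X\cup Y$ and $\psi\in\Seq(X\cup\{s\},Y)$, then
$\fr s\psi\in\Seq(X,Y)$.
\item If $s,t\notin X\cup Y$ are distinct, $\eta$ is a horizon and
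$\psi\in\Seq(X\cup\{s\},\{t\})$, then
$\fr s\forall t\,(\eta(s,t)\to\psi)\in\Seq(X,Y)$.
\end{enumerate}
The sentences in $\Seq(\emptyset,\emptyset)$ are called \emph{sequential}.
\end{de}

We write $\forall^s t\,\psi$ for $\fr s\forall t\,(s\le t\to\psi)$. If $s$ does
not occur in $\psi$ we write $\forall^+t\,\psi$, with dual $\exists^+t$. Every
untimed sentence is sequential. So is every action law
\[
\Box\,\forall^s e\,\forall\vec x\,
\bigl(\mathit{pre}(s,e,\vec x)\to[a(s,e,\vec x)]\,\mathit{post}(s,e,\vec x)\bigr)
\]
with $\mathit{pre}\in\Seq(\{s\},\{e\})$ and
$\mathit{post}\in\Seq(\{s,e\},\emptyset)$.

\begin{de}
A time axis is \emph{regular} if there is a real $\delta>0$ such that each
relation in $\Delta$ is a Boolean combination of \emph{basic constraints}
\[
t-t'\le k\delta,\qquad \fl{(t-t')/\delta}\equiv k\pmod m
\qquad(k\in\Z,\ m\ge1).
\]
\end{de}

\begin{theo}\label{main}
Let $\T$ be a time axis, so that $\Delta$ is finite and $\T$ is translation
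invariant with finite variability. The following are equivalent.
\begin{enumerate}
\item[(a)] $\T$ is regular.
\item[(b)] $\Gamma\vdash\phi$ iff $\Gamma\models\phi$, for every set
$\Gamma\cup\{\phi\}$ of sequential sentences built from finitely many time
conditions, up to renaming of variables.
\item[(c)] $\vdash\phi$ iff $\models\phi$, for every sequential sentence $\phi$.
\item[(d)] The valid sequential sentences are recursively enumerable.
\item[(e)] The set of valid sequential sentences is not $\Pi^1_1$-hard.
\end{enumerate}
\end{theo}

So if any effective calculus is sound and complete for the sequential sentences
over $\T$, then ours is. For regular $\T$ the axioms $[T1]$ form a decidable
set. Derivations may contain formulas which are not sequential.

\begin{re}
Every untimed structure becomes a real one when given a constant clock. Thus on
untimed sentences our validity is the original one.

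The finiteness assumption in (b) cannot be dropped. Suppose $\Delta$ contains
$t-t'\le1$. The sentence $\neg\forall^s e\,[a(s,e)]\bot$ and the sentences
$\forall^s e\,[a(s,e)](e-s>n)$, for $n\in\N$, form a set which is finitely
satisfiable in real structures but not satisfiable in them.
\end{re}

Definition~\ref{seq} allows only one unvisited instant at a time, and does not
let it pass through $\Box$. Neither restriction can be removed, even when
$\Delta$ is empty. Let $H$ be a fluent, let $\le$ between objects be another,
and put
\begin{align*}
\mu_1&:=\forall^+t\,\forall^+t'\,\forall x\forall x'\,
 (t\le t'\wedge H(x,t)\wedge H(x',t')\to x\le x'),\\
\mu_2&:=\forall^+t\,\forall x\,(H(x,t)\to\Box H(x,t)).
\end{align*}

\begin{theo}\label{sharp}
For every time axis and for $i=1,2$, the set of sequential $\phi$ with
$\mu_i\models\phi$ is $\Pi^1_1$-hard.
\end{theo}

\section{Example}

Measure time in hours. Let $\Delta$ consist of $t-t'\le1$ and
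$\fl{t-t'}\equiv0\pmod{24}$. This axis is regular, and all the conditions below
are definable in it. Let $\mathit{Ready}(x)$ stand for
\[
\fr{s'}\forall u\,(s'-2\le u\le s'\to\mathit{Boarding}(x,u)).
\]
The following laws are sequential.
\[
\begin{array}{ll}
(1)&\Box\,\forall^s e\,\dia{\mathit{wait}(s,e)}\top\\
(2)&\Box\,\forall^s e\,\forall x\,(\dia{\mathit{go}(s,e,x)}\top\to
 \mathit{Ready}(x))\\
(3)&\Box\,\forall^s e\,\forall x\,[\mathit{go}(s,e,x)]
 (\mathit{Arrived}(x)\wedge3\le e-s\le4)\\
(4)&\fr t\Box\,\forall^s e\,\forall x\,(\dia{\mathit{go}(s,e,x)}\top\to
 \fl{s-t}\equiv6\pmod{24})
\end{array}
\]
Law (1) permits waiting for any real duration, so its real models have
uncountably many worlds. Law (4) takes the initial instant as midnight and puts
all departures between six and seven o'clock. By Theorem~\ref{main}, every
sequential consequence of (1)--(4) over the reals is derivable. One such
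consequence is that all arrivals fall between nine and eleven o'clock.

To compare the lengths of two journeys, we would add the relation
$e-s\le e'-s'$. The new axis is not regular: on tuples of diameter less than
$\delta$, basic constraints detect only the order. Sequential validity therefore
becomes $\Pi^1_1$-hard.

The throwing law of \cite{Sch} has the sequential form
\[
\forall^s e\,\forall p\,(\neg BB(e)\to[T(s,e,p)]H(e,p)).
\]
Her persistence law for $BB$ relates two unvisited instants, as $\mu_1$ does,
and is not sequential. In our fragment persistence is stated for a property of
states, as $\Box(B\to\Box B)$.

\section{Conclusion and Related Work}

The untimed logic is close to the term-modal logic of Fitting, Thalmann and
Voronkov \cite{FTV}. Sawasaki \cite{Saw} discusses the difficulties caused by
non-rigid terms in such calculi.

Known completeness theorems for quantitative time are of two main kinds. Those
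of the first kind use standard time but have no first-order object domain.
Henzinger \cite{Hen} axiomatizes the freeze quantifier and, over the natural
numbers, the logic TPTL. Schobbens, Raskin and Henzinger \cite{SRH} axiomatize
propositional linear real-time logics. Jaziri, Larsen, Mardare and Xue
\cite{JLMX} axiomatize a propositional timed modal logic with infinitary rules.

Those of the second kind are first-order but relax the semantics. Dutertre
\cite{Dut} and Guelev \cite{Gue} use abstract durations, and Guelev also obtains
relative completeness for real time. Goldblatt \cite{Gol} keeps the real line
and passes to an ``admissible'' semantics. Theorem~\ref{main} has finitary
rules, real instants and ordinary quantification over objects together. In
exchange, it restricts the time quantifiers and relies on branching. As in
\cite{Sch}, $R$ contains the action transitions but need not be generated by
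them.

Baader and De Bortoli \cite{BB} give a sufficient compactness condition on a
concrete domain for transferring properties of first-order logic. The reals
with all integer difference bounds are not compact in that sense. On the
negative side, Alur and Henzinger \cite{AH} show that linear-time TPTL becomes
highly undecidable with richer arithmetic or with dense time. Miller \cite{Mil}
shows that irrational constants make timed automata undecidable. These results
treat particular constraints, whereas we classify all translation-invariant
axes with finite variability.

Several ideas in our proofs are borrowed. Lemma~\ref{ext} adapts the regions of
Alur and Dill \cite{AD}. Theorem~\ref{sharp} defines $\N$ from the order of the
reals, in the tradition of Scott's non-axiomatizability result (see
\cite{Gol}). Lemma~\ref{triv} composes one member of a family of functions with
the inverse of another, as in \cite{PS}. Lemma~\ref{comm} uses irrational
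rotation, in the spirit of \cite{Mil}. Lemma~\ref{window} is a form of stable
embeddedness (compare \cite{HO}), and Lemma~\ref{pump} is a Myhill--Nerode
argument.

We leave open the classification without translation invariance or without
finite variability.

\appendix
\section{Appendix: Proofs of the theorems}

A general structure can be viewed as a first-order structure with sorts for
worlds, objects and instants. Truth of a formula at a world is then a
first-order property. We may therefore take ultrapowers and elementary
substructures.

\subsection{General structures}

\begin{proof}[Proof of Proposition~\ref{general}]
Soundness is checked directly. For completeness we follow the standard
construction for logics with the Barcan formula \cite{HC}. Bound variables are
renamed when necessary.

Call a maximal consistent set \emph{complete} if, with each
$\neg\forall z\chi$, it contains $\neg\chi^z_y$ for some variable $y$. A
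consistent set of sentences extends to a complete set $w_0$: at each step of
the usual enumeration only finitely many variables are free, so a fresh witness
is available. For an operator $[X]$, put $w^X=\{\phi:[X]\phi\in w\}$.

\emph{Claim.} If $w$ is complete and $\dia X\psi\in w$, then some complete set
contains $w^X\cup\{\psi\}$.

Enumerate all formulas as $\phi_0,\phi_1,\dots$. We construct
$\psi_0=\psi,\psi_1,\dots$ with $\dia X\psi_i\in w$. One of
$\psi_i\wedge\phi_i$ and $\psi_i\wedge\neg\phi_i$ keeps this property; call it
$\psi'$. If the added conjunct has the form $\neg\forall z\chi$, then $[A2]$
gives $\exists z'\dia X(\psi'\wedge\neg\chi^z_{z'})\in w$ for fresh $z'$. Take
a witness $y$ in $w$ and put $\psi_{i+1}=\psi'\wedge\neg\chi^z_y$. Otherwise put
$\psi_{i+1}=\psi'$. The consequences of the $\psi_i$ form a complete set. It
contains $w^X$, because $\vdash\psi_i\to\neg\phi$ implies
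$\dia X\neg\phi\in w$. This proves the claim.

Let $W$ consist of the complete sets containing $w_0^\Box$. Put $wRw'$ iff
$w^\Box\subseteq w'$. This relation is reflexive and transitive by
$\mathbf{S4}$. By $[A3]$, all worlds contain the same equalities and time
conditions. The objects and instants are the variables of each sort modulo
these equalities. Atoms are interpreted by membership. Let $\tm(w)$ be the class
of a $t$ with $\now(t)\in w$; it exists and is unique by $[T2]$.

There is an $A$-transition from $w$ to $w'$ iff $w^A\subseteq w'$. By the
equality axioms this does not depend on the representatives of the arguments.
By $[A1]$ and $\mathbf{S4}$, a complete $w'\supseteq w^A$ lies in $W$ and
satisfies $wRw'$.

Assign to each variable its class. Induction on formulas shows that truth at
$w$ coincides with membership in $w$. The quantifier step uses witnesses, and
the modal steps use the claim. The remaining conditions on a general structure
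follow from $[A4]$, $[T1]$ and $[T3]$--$[T5]$. If $\Gamma\nvdash\phi$, apply
this construction to $\Gamma\cup\{\neg\phi\}$.
\end{proof}

\subsection{Completeness over regular axes}

Let $\T$ be regular. After rescaling we may assume $\delta=1$, so that $\T$ is
definable in $\mathcal A=(\R,+,<,\Z)$. Write $\{x\}=x-\fl x$.

\begin{lem}\label{qe}
Each time condition is effectively equivalent in $\mathcal A$ to a Boolean
combination of conditions
\[
\{x\}\le\{y\},\qquad \{x\}=0,\qquad \fl x-\fl y\le k,\qquad
\fl x\equiv k\pmod m.
\]
In particular, the theory of $\T$ is decidable.
\end{lem}

\begin{proof}
Basic constraints have this form. Indeed $x-y\le k$ iff $\fl{y-x}\ge-k$, and
$\fl{x-y}$ equals $\fl x-\fl y$, less one when $\{x\}<\{y\}$.

In front of a conjunction of such conditions and their negations, $\exists x$
splits into independent quantifiers over $\{x\}\in[0,1)$ and over
$\fl x\in\Z$. The first is eliminated by density. For the second, let $m$ be a
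common modulus. If lower bounds on $\fl x$ occur, it suffices to try the $m$
least values permitted by each of them. If none occurs, only the solvability of
the congruences on $\fl x$ matters.
\end{proof}

Fix finitely many time conditions. Choose an integer $N\ge1$ which bounds the
absolute values of the constants $k$ in their normal forms, and such that each
horizon among them implies $t\ge s-N$. Let $m$ be a common multiple of their
moduli. Let $\mathcal A^*$ be countable and elementarily equivalent to
$\mathcal A$. It has its own integer and fractional parts.

\begin{de}
For tuples $\vec r$ in $\R$ and $\vec s$ in $\mathcal A^*$, write
$\vec r\approx_L\vec s$ if, for all $i,j$:
\begin{itemize}
\item $\{r_i\}\le\{r_j\}$ iff $\{s_i\}\le\{s_j\}$, and $\{r_i\}=0$ iff
$\{s_i\}=0$;
\item $\fl{r_i}$ and $\fl{s_i}$ have the same residue modulo $m$;
\item $\fl{r_i}-\fl{r_j}$ and $\fl{s_i}-\fl{s_j}$ are equal, or both above $L$,
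or both below $-L$.
\end{itemize}
\end{de}

The relation $\approx_N$ preserves order, equality and the fixed time
conditions.

\begin{lem}\label{ext}
Let $r_0\le\dots\le r_n$ and $\vec r\approx_{2N}\vec s$. Put
\[
D=\{r\in\R:\fl r\ge\fl{r_n}-N\},\qquad
D^*=\{s\in\mathcal A^*:\fl s\ge\fl{s_n}-N\}.
\]
There is a map $\pi:\R\to\mathcal A^*$ such that
\begin{enumerate}
\item $\pi(r_i)=s_i$ for all $i$, and $\pi(D)=D^*$;
\item $(\vec r,r)\approx_N(\vec s,\pi(r))$ for all $r\in D$;
\item $(\vec r,r)\approx_{2N}(\vec s,\pi(r))$ for all $r\ge r_n$.
\end{enumerate}
\end{lem}

\begin{proof}
Define $\pi_0$ on $[0,1)$ by sending $0$ to $0$ and $\{r_i\}$ to $\{s_i\}$.
These points cut $[0,1)$ into open intervals. Map each of these \emph{onto} the
corresponding interval of $\mathcal A^*$, which is nonempty and countable. The
map need not be monotone inside an interval.

Define $\pi_1(\fl{r_n}+k)=\fl{s_n}+k$ for $-N\le k\le2N$. Map each residue class
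modulo $m$ of integers above $\fl{r_n}+2N$ onto the corresponding class of
integers of $\mathcal A^*$ above $\fl{s_n}+2N$.

For $r\in D$ put $\pi(r)=\pi_1(\fl r)+\pi_0(\{r\})$. Then $\pi(D)=D^*$, and the
requirements on fractional parts and residues hold. Let
$a_i=\fl{r_n}-\fl{r_i}$ and $b_i=\fl{s_n}-\fl{s_i}$. These are nonnegative, and
are equal or both above $2N$. Let $\fl r=\fl{r_n}+k$, and compare
$\fl r-\fl{r_i}$ with $\fl{\pi(r)}-\fl{s_i}$. If $k>2N$, both exceed $2N$.
Otherwise they are $a_i+k$ and $b_i+k$. If these differ, both exceed $N$, and
both exceed $2N$ when $k\ge0$. This gives 2 and 3.

If $r_i\in D$ then $a_i\le N$, so $b_i=a_i$ and $\pi(r_i)=s_i$. Outside $D$, put
$\pi(r_i)=s_i$ and choose the other values arbitrarily.
\end{proof}

Now let $\M$ be a general structure whose instants are those of $\mathcal A^*$,
with $\Delta$ defined there by the same formulas as in $\mathcal A$. Let $w_0$
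be a world. We construct a real structure $\M'$ with the same objects.

Its worlds are certain sequences $\sigma=((w_0,r_0),\dots,(w_n,r_n))$ with
\[
r_0\le\dots\le r_n,\qquad
\vec r\approx_{2N}(\tm(w_0),\dots,\tm(w_n)).
\]
The root is $((w_0,r_0))$, for any real $r_0\approx_{2N}\tm(w_0)$. Given
$\sigma$, fix $\pi_\sigma$, $D_\sigma$ and $D^*_\sigma$ by Lemma~\ref{ext}. The
children of $\sigma$ are all $\sigma^\frown(w,r)$ with $w_nRw$, $r\ge r_n$ and
$\pi_\sigma(r)=\tm(w)$. They satisfy the invariant by part~3 of the lemma.

Every $R$-successor $w$ of $w_n$ occurs in a child. Indeed
$\tm(w)\in D^*_\sigma$ has a preimage $r\in D_\sigma$, and $r\ge r_n$ by part~2.

We complete the definition of $\M'$ as follows.
\begin{itemize}
\item Accessibility is the prefix order, and $\tm(\sigma)=r_n$.
\item A fluent holds of objects $\vec o$ and instants $\vec u$ at $\sigma$ iff
it holds of $\vec o$ and $\pi_\sigma(\vec u)$ at $w_n$.
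\item Transitions lead only to children. There is a $b(\vec o)$-transition from
$\sigma$ to its child $\sigma^\frown(w,r)$ iff there is one from $w_n$ to $w$.
\item There is an $a(r_n,r,\vec o)$-transition from $\sigma$ to its child
$\sigma^\frown(w,r)$ iff there is an $a(\tm(w_n),\tm(w),\vec o)$-transition from
$w_n$ to $w$. There are no other timed transitions.
\end{itemize}
Functional fluents have only object arguments, so they remain functional. Hence
$\M'$ is a real structure. For an assignment $g$, let $\pi_\sigma g$ be obtained
by applying $\pi_\sigma$ to the values of the time variables.

\begin{lem}\label{truth}
Let $\phi\in\Seq(X,Y)$ be built from the fixed time conditions. If
$g(X)\subseteq\{r_0,\dots,r_n\}$ and $g(Y)\subseteq D_\sigma$, then
\[
\M',\sigma,g\models\phi\quad\text{iff}\quad\M,w_n,\pi_\sigma g\models\phi.
\]
\end{lem}

\begin{proof}
We use induction on the clauses of Definition~\ref{seq}. The free time variables
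of $\phi$ lie in $X\cup Y$. If $\sigma'$ extends $\sigma$, then $\pi_{\sigma'}$
and $\pi_\sigma$ agree on $r_0,\dots,r_n$.

\emph{Clauses 1 and 2.} Fluents agree by definition. Time conditions and $\now$
agree by parts 1 and 2 of Lemma~\ref{ext}, since $|Y|\le1$. The steps for
connectives and object quantifiers are immediate.

\emph{Clause 3.} The last worlds of the extensions of $\sigma$ are exactly the
$R$-successors of $w_n$. The last worlds of its $b(\vec o)$-successors are
exactly the $b(\vec o)$-successors of $w_n$. Apply the induction hypothesis at
each such $\sigma'$, noting that $\pi_{\sigma'}g$ and $\pi_\sigma g$ agree on
$X$.

\emph{Clause 4.} By Lemma~\ref{ext}, we have $g(s)=r_n\le g(e)$ iff
$\pi_\sigma g(s)=\tm(w_n)\le\pi_\sigma g(e)$. If these conditions fail, neither
side has a successor. If they hold, the successors of $\sigma$ are exactly the
sequences $\sigma'=\sigma^\frown(w,g(e))$, where $w$ is a successor of $w_n$
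under the corresponding action. Both $g(s)$ and $g(e)$ occur in $\sigma'$, and
$\pi_{\sigma'}g$ agrees with $\pi_\sigma g$ on $X\cup\{s,e\}$. So the induction
hypothesis applies.

\emph{Clauses 5 and 6.} The variable $s$ receives the values $r_n$ and
$\tm(w_n)=\pi_\sigma(r_n)$. In clause~6, the horizon confines $t$ to $D_\sigma$
on the left and to $D^*_\sigma$ on the right. The map $\pi_\sigma$ sends
$D_\sigma$ onto $D^*_\sigma$. On $D_\sigma$ it preserves the truth value of
$\eta$, and by induction that of $\psi$.
\end{proof}

\begin{lem}\label{positive}
If $\T$ is regular, then (b) and (d) of Theorem~\ref{main} hold.
\end{lem}

\begin{proof}
Real structures are general structures, which gives soundness. Suppose
$\Gamma\nvdash\phi$. By Proposition~\ref{general}, $\Gamma\cup\{\neg\phi\}$
holds at a world of a general structure.

Elementarily equivalent structures have isomorphic ultrapowers with respect to
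some ultrafilter \cite{She}. So we may pass to an ultrapower whose structure of
instants is an ultrapower $\T^U$. Expand $\T^U$ to $\mathcal A^U$, and take a
countable elementary substructure containing the given world. The result is a
structure $\M$ as required above. By Lemma~\ref{truth},
$\Gamma\cup\{\neg\phi\}$ holds at the root of $\M'$. This proves (b).

By Lemma~\ref{qe}, the axioms and the horizons form decidable sets. So (b)
implies (d).
\end{proof}

\subsection{Timers and hardness}

Now $\T$ is any time axis. Let $\PA$ be the finitely axiomatized theory of the
nonnegative parts of discretely ordered rings, written with fluents on objects.
In each of its models the numerals form an initial segment isomorphic to $\N$
\cite{Kaye}.

Call a sentence $\chi$ \emph{standardizing} if $\PA\wedge\chi$ holds at some
world of a real structure, and the arithmetic at every such world is isomorphic
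to $\N$.

\begin{lem}\label{hard}
Let $\chi$ be standardizing. Consider the sentences $\PA\wedge\chi\to\psi$,
where $\psi$ is nonmodal and untimed. Their validity is $\Pi^1_1$-hard, and one
of them is valid but not derivable.
\end{lem}

\begin{proof}
Let $P$ be a new unary fluent and let $\psi$ be a sentence of arithmetic with
$P$. Then $\PA\wedge\chi\to\psi$ is valid iff $\psi$ holds in $\N$ for every
$P\subseteq\N$. This problem is $\Pi^1_1$-complete.

In particular, the implication is valid when $\psi$ is the induction axiom for
$P$. Take an ultrapower of a real model of $\PA\wedge\chi$ by a nonprincipal
ultrafilter on $\N$, and interpret $P$ by the numerals. This general structure
refutes the implication, which is therefore not derivable.
\end{proof}

\begin{de}
Let $\theta(\vec p,\vec u,\vec v)$ be a time condition with
$|\vec u|=|\vec v|\ge1$. A \emph{run} consists of a real tuple $\vec p$,
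possibly empty, and a finite or infinite sequence of real tuples
$\vec u_0,\vec u_1,\dots$ such that
\begin{itemize}
\item the concatenation $\vec u_0\vec u_1\cdots$ is nondecreasing, and no entry
of $\vec p$ exceeds its first entry;
\item $\theta(\vec p,\vec u_j,\vec u_{j+1})$ holds for all consecutive tuples.
\end{itemize}
We call $\theta$ a \emph{timer} if it has arbitrarily long finite runs but no
infinite run.
\end{de}

\begin{lem}\label{timer}
If $\T$ has a timer, there is a standardizing sequential sentence.
\end{lem}

\begin{proof}
Some ordering of the entries of $\vec p$ occurs in arbitrarily long runs. After
permuting variables, assume that $\vec p$ is nondecreasing in these runs. For a
tuple $\vec B$ of atoms put
\[
[\vec B:\vec t\,]\psi:=
\Box(B_1\to\fr{t_1}\Box(B_2\to\cdots\Box(B_k\to\fr{t_k}\psi)\cdots)),
\]
and let $\dia{\vec B:\vec t\,}$ be its dual. Take tuples $\vec B(x)$ and
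$\vec C(x,y)$ of distinct new fluents, of lengths $|\vec p|$ and $|\vec u|$. Let
$\chi$ be the conjunction of the universal closures of
\begin{gather*}
y=0\to\dia{\vec B(x):\vec p\,}\dia{\vec C(x,y):\vec u}\top,\\
y<x\wedge y'=y+1\to[\vec B(x):\vec p\,][\vec C(x,y):\vec u]
 \dia{\vec C(x,y'):\vec v}\,\theta(\vec p,\vec u,\vec v).
\end{gather*}
This sentence is sequential, and its arithmetic symbols occur outside all
modalities.

Suppose that $\PA\wedge\chi$ holds at a world of a real structure and that $x$
is nonstandard. The first formula gives an $R$-chain of worlds marked
$\vec B(x)$ and then $\vec C(x,0)$. Suppose the chain has been extended to a
block marked $\vec C(x,j)$, with $j\in\N$. Since $j<x$ and $R$ is transitive,
the second formula extends it by a block marked $\vec C(x,j+1)$. The times of
these worlds form an infinite run, which is impossible.

For satisfiability, use the objects $\N$ with standard arithmetic. For each $n$
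choose a run $\vec p,\vec u_0,\dots,\vec u_n$, translated into $[0,\infty)$.
Form a chain of distinct worlds with these times. Make each atom $B_i(n)$, and
each atom $C_i(n,j)$ with $j\le n$, true just at its corresponding world. Put
all chains above a common root of time $0$, and leave the actions empty. Then
$\chi$ holds at the root.
\end{proof}

\subsection{Axes without timers are regular}

Throughout this subsection, $\T$ is a time axis without a timer.
``Definable'' means definable in $\T$ without parameters, unless parameters are
mentioned. A \emph{box} is a product of nonempty open intervals.

By finite variability, the parameter-definable sets induce an o-minimal
structure on each bounded open interval. We use two consequences of the
monotonicity and cell decomposition theorems \cite[Chapter~3]{vdD}.
\begin{itemize}
\item[(O1)] A parameter-definable set with empty interior is nowhere dense.
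Hence, by Baire's theorem, if countably many parameter-definable sets cover a
box, one of them contains a smaller box.
\item[(O2)] A parameter-definable function on a box has a restriction to a
smaller box which is continuous and which, in each variable, is constant
throughout, strictly increasing throughout, or strictly decreasing throughout.
\end{itemize}
For (O2), one first uses (O1) to make the function bounded.

Let $G$ be the set of reals definable from the parameter $0$. By translation
invariance, $g\in G$ iff the relation $y=x+g$ is definable. So $G$ is an
additive group.

If a subset of $\R$ is definable from a nonempty tuple, then so is each of its
boundary points. The reason is that the boundary is locally finite, so its
points can be counted from one entry of the tuple.

\begin{lem}\label{finite}
\begin{enumerate}
\item Let $B\subseteq\R^2$ be definable from $0$. If $\{y-x:(x,y)\in B\}$ is
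countable, then it is locally finite and contained in $G$.
\item Let $X_{\vec p}\subseteq[\max\vec p,\infty)$ be a definable family of
finite sets. Then their sizes are bounded.
\end{enumerate}
\end{lem}

\begin{proof}
1. Call the set of differences $A$. Quantifying the parameter existentially
defines the relation $y-x\in A$, by translation invariance. So $A$ is definable
from $0$. Being countable, it is locally finite and equal to its boundary.

2. Let $\theta(\vec p,u,v)$ say that $X_{\vec p}$ contains $u$ and $v$ and that
$u<v$. There is no infinite run. So the runs have bounded length.
\end{proof}

\begin{lem}\label{triv}
Let $x_1<\dots<x_n<c$, with $n\ge1$. If $c$ is definable from $\vec x$, then
$c\in x_i+G$ for some $i$.
\end{lem}

\begin{proof}
Take a counterexample with $n$ least. No $x_{i+1}$ is definable from
$x_1,\dots,x_i$, since it could then be deleted.

We first show that every definable $Y\subseteq\R^i$ containing
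$(x_1,\dots,x_i)$ contains a box. For $i=1$, translation invariance gives
$Y=\R$. For the step, $x_{i+1}$ is not a boundary point of the fibre of $Y$ over
$(x_1,\dots,x_i)$. So this fibre has interior. By induction, the set of points
over which the fibre has interior contains a box. Apply (O1) to the sets
$\{\vec z:J\subseteq Y_{\vec z}\}$, for $J$ a rational open interval. This gives
a box in $Y$.

Write $c=f(\vec x)$, where $f$ is a definable partial function whose values
exceed its arguments. Let $U_i$ be the definable open set of points near which
$f$ is defined and depends only on the $i$th coordinate. Translating all
arguments by $h$ adds $h$ to $f$. Hence $f(\vec z)-z_i$ is locally constant on
$U_i$, and takes countably many values there. By Lemma~\ref{finite}(1) these
values lie in $G$.

So $\vec x\in\operatorname{dom}f\setminus\bigcup_iU_i$, and this definable set
contains a box. Shrink the box as in (O2), and further so that all values of
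$f$ on it exceed all coordinates of its points. The box misses every $U_i$, so
$f$ is strictly monotone in at least two variables. Fix the other variables and
write $f(u,v)$.

Let $\vec p$ consist of the fixed variables and of $u,u',v_0,v_1$. Let $J$ be
the closed interval with endpoints $v_0,v_1$. Let $\theta(\vec p,z,z')$ say:
\begin{quote}
$f(u,\cdot)$ and $f(u',\cdot)$ are defined and continuous on $J$, the first is
below the second everywhere on $J$, and $z=f(u,v)$, $z'=f(u',v)$ for some
$v\in J$.
\end{quote}
This is a time condition, since continuity can be expressed with $<$. For any
fixed $\vec p$, compactness of $J$ gives an upper bound on $z$ and a positive
lower bound on $z'-z$. So there is no infinite run.

Within the box, choose $u,v_0,v_1$ with $f(u,v_0)<f(u,v_1)$. Let $u'$ approach
$u$ from the side on which $f$ is larger. By the intermediate value theorem, a
run starting at $f(u,v_0)$ can be continued until it passes $f(u,v_1)$. Its
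steps tend uniformly to $0$ as $u'\to u$. So there are arbitrarily long runs,
and $\theta$ is a timer. This is a contradiction.
\end{proof}

\begin{lem}\label{comm}
Any two nonzero elements of $G$ have rational ratio. If $G=\{0\}$, then $\T$ is
regular.
\end{lem}

\begin{proof}
Suppose that $0<\alpha<\beta$ lie in $G$ and that $\alpha/\beta$ is irrational.
Consider this condition on triples $(x,y,z)$ and $(x',y',z')$:
\[
x<y\le z<x+\beta,\quad x'=x+\beta,\quad y'=y+\beta,\quad
z'\in\{z+\alpha,\ z+\alpha+\beta\}.
\]
In an infinite run, $d=y-x>0$ would be constant. The difference $z-x$ would stay
in $[d,\beta)$ while advancing by $\alpha$ modulo $\beta$ at each step. This
contradicts the density of the orbits of an irrational rotation. On the other
hand, put
\[
x_j=j\beta,\qquad y_j=x_j+d,\qquad z_j=x_j+((j+1)\alpha\bmod\beta).
\]
For small enough $d>0$, this gives a run of any prescribed finite length. So we
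have a timer, a contradiction.

Now let $G=\{0\}$. We show by induction on the arity that each definable
relation is a Boolean combination of order comparisons. Unary relations are
trivial. Split a relation according to the order type of its arguments. An
equality between arguments reduces the arity. On the part where
$x_1<\dots<x_n<y$, the fibre over $\vec x$ has no boundary point above $x_n$, by
Lemma~\ref{triv}. So membership does not depend on $y$, and the arity is again
reduced.
\end{proof}

From now on $G\ne\{0\}$, and we rescale so that $1\in G\subseteq\Q$. Adding a
large integer to $c$ shows that Lemma~\ref{triv} now holds for every $c$
definable from any nonempty tuple, without the order assumptions.

Fix an integer $L\ge1$, and let $\vec a$ range over $(-\infty,0]^l$, where
$l\ge0$. A \emph{family} consists of sets $X_{\vec a}\subseteq[0,L]^m$ such that
the relation $\vec y\in X_{\vec a}$ is definable from $0$. A \emph{marker} is a
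function $c(\vec a)\in[0,L]$ definable from $0$. A \emph{simple term} is a
marker or an expression $y_j+g$ with $g\in G$. When $l=0$, markers are elements
of $G$.

\begin{lem}\label{window}
For each family there is a finite list of simple terms such that every
$X_{\vec a}$ is a Boolean combination of comparisons ($<$, $=$, $>$) between
coordinates $y_i$ and terms of the list.
\end{lem}

\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. Consider a family in
$[0,L]^{m+1}$, with coordinates $(\vec y,z)$. The fibres over $(\vec a,\vec y)$
have a bounded number of boundary points. This follows from
Lemma~\ref{finite}(2), applied to the boundaries shifted by $L$. Let
$f_j(\vec a,\vec y)$ be the $j$th boundary point, when it exists.

It suffices to find a finite list of simple terms such that each value of each
$f_j$ is given by one of them. Indeed, the sets of $\vec y$ on which $f_j$
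equals a given term form a family in $[0,L]^m$. So do the sets on which a given
boundary point, or the interval following it, belongs to the fibre. The
induction hypothesis applies to all these families. Together with comparisons of
$z$ with the terms, they describe $X_{\vec a}$.

Let $f=f_j$. For fixed $\vec a$, let $V_0$ be the set of $\vec y$ near which $f$
is defined and constant. For $1\le i\le m$, let $V_i$ be the set of $\vec y$
near which $f$ is defined and is a continuous injective function of $y_i$ alone.
Let $B$ be the rest of the domain of $f$. As $\vec a$ varies, each of these is a
family.

\emph{On $V_0$}, the function takes countably many values, and hence finitely
many by finite variability. By Lemma~\ref{finite}(2), their number is bounded
independently of $\vec a$. So finitely many markers list them.

\emph{Near a point of $V_i$}, write $f=h(y_i)$ and vary only $y_i$. By
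Lemma~\ref{triv}, $h(t)$ lies in $t+G$ or in a fixed countable set. Since $h$ is
injective, $h(t)-t\in G$ for all but countably many $t$. The continuous function
$h(t)-t$ thus has countable range. So it is constant, with value in $G$. By
Lemma~\ref{finite}(1), only finitely many differences $f-y_i\in[-L,L]$ arise in
this way, over all $\vec a$ together.

\emph{The set $B$} has empty interior. For by Lemma~\ref{triv} it is covered by
countably many parameter-definable sets on which $f$ is constant or has the form
$y_i+g$. By (O1), a box in $B$ would contain a smaller box inside some $V_i$
with $i\ge0$.

Apply the induction hypothesis to $B$. Each of its points satisfies one of
finitely many equations $y_i=\tau$, where $\tau$ is a simple term without $y_i$.
Otherwise all nearby points would satisfy the same comparisons and lie in $B$.
For each such equation, substitute $\tau$ for $y_i$ in the graph of $f$. This
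gives a family in $[0,L]^m$ whose fibres in the direction $z$ have at most one
point. By the induction hypothesis and the same argument, $z$ is always given by
one of finitely many simple terms.
\end{proof}

\begin{lem}\label{pump}
Let $S(\vec a,\vec y)$ be definable, with $|\vec y|=m$. For $\vec a\le0$ put
$E(\vec a)=\{\vec y\in[0,\infty)^m:S(\vec a,\vec y)\}$. For all sufficiently
large integers $K$, we have $E(\vec a-K)=E(\vec a-K-K!)$ for every
$\vec a\le0$. Here integers are subtracted from all entries.
\end{lem}

\begin{proof}
Let $\theta(\vec a,\vec b,s,z,z')$ say that $z'=z+1$, and that
$S(\vec a,\cdot)$ and $S(\vec b,\cdot)$ agree on $[s,z]^m$ but not on
$[s,\infty)^m$. It has no infinite run, so its runs have bounded length. Hence
there is an integer $L\ge1$ such that $E(\vec a)$ is determined by
$X_{\vec a}=E(\vec a)\cap[0,L]^m$.

By translation invariance,
$E(\vec a-1)=\{\vec y\ge0:\vec y+1\in E(\vec a)\}$. So
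$\Phi(X_{\vec a})=X_{\vec a-1}$ is a well-defined map on the collection of sets
$X_{\vec a}$. It suffices to bound the sizes of its forward orbits.

By Lemma~\ref{window}, there are finitely many Boolean expressions $\beta$ such
that each $X_{\vec a}$ has the form $\beta(\vec c)$. Here $\vec c\in[0,L]^r$
lists the values of the markers. For two such expressions, let
\[
Q_{\beta\beta'}=\{(\vec c,\vec c\,')\in[0,L]^{2r}:\exists\vec a\le0\
(X_{\vec a}=\beta(\vec c)\wedge X_{\vec a-1}=\beta'(\vec c\,'))\}.
\]
This set is definable from $0$. By Lemma~\ref{window} with $l=0$, it is a
Boolean combination of rational bounds on coordinates and on their differences.
Let $q$ be a common denominator of the constants in all the $\beta$ and all the
$Q_{\beta\beta'}$.

Let $\mathcal H$ be the group of increasing bijections $h$ of $\R$ with $h(0)=0$
and $h(x+1/q)=h(x)+1/q$. Acting on coordinates, each $h\in\mathcal H$ sends
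$\beta(\vec c)$ to $\beta(h\vec c)$ and preserves each $Q_{\beta\beta'}$. So $h$
permutes the sets $X_{\vec a}$ and commutes with $\Phi$.

Let $X_{\vec a}=\beta(\vec c)$. The stabilizer of $\vec c$ in $\mathcal H$ fixes
$X_{\vec a}$, and therefore fixes every $\Phi^k(X_{\vec a})$. The orbit of a
point $\vec y\in[0,L]^m$ under this stabilizer is determined by the integers
$\fl{qy_i}$ and by the order relations among $0$, the $\{qy_i\}$ and the
$\{qc_j\}$. So the number of invariant subsets of $[0,L]^m$ has a finite bound
independent of $\vec c$. If $K$ exceeds this bound, then $\Phi^K=\Phi^{K+K!}$.
\end{proof}

\begin{lem}\label{regular}
A time axis without a timer is regular.
\end{lem}

\begin{proof}
By Lemma~\ref{comm} we may assume $1\in G\subseteq\Q$. For a positive integer
$j$, a basic constraint with unit $\delta$ is a Boolean combination of basic
constraints with unit $\delta/j$. Since $\Delta$ is finite, it suffices to treat
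one definable relation $S$ on sorted tuples $x_1\le\dots\le x_n$, with some unit
$1/q$.

Apply Lemma~\ref{pump} to each splitting of the tuple into an initial and a
final part, translating so that the final part begins at $0$. We obtain $K>n$
such that, with $p=K!$, adding $p$ to any gap $x_{i+1}-x_i\ge K$ does not affect
membership in $S$.

Reduce every gap of size at least $K$ modulo $p$ into $[K,K+p)$, and keep the
other gaps. Let $\hat x$ be the resulting tuple, with $\hat x_1=0$. Then
$\vec x\in S$ iff $\hat x\in S$. The tuples $\hat x$ form a bounded set. By
Lemma~\ref{window} with $l=0$, there is $q\ge1$ such that membership of $\hat x$
in $S$ is determined by the integers $\fl{q(\hat x_j-\hat x_i)}$, for all $i,j$.

Finitely many basic constraints on $\vec x$, with unit $1/q$, determine these
integers. For $j=i+1$, use difference bounds when the gap is below $K$, and
congruences modulo $pq$ otherwise. These values confine every other
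$\fl{q(\hat x_j-\hat x_i)}$ to a known block of $n+1\le pq$ consecutive
integers. Within the block it is determined by its residue modulo $pq$, which is
that of $\fl{q(x_j-x_i)}$. Hence $S$ is a Boolean combination of basic
constraints.
\end{proof}

\subsection{The two theorems}

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemma~\ref{positive}, (a) implies (b) and (d). Clearly (b) implies (c), and
(d) implies (e). If (a) fails, then $\T$ has a timer by Lemma~\ref{regular}.
Lemma~\ref{timer} gives a standardizing sequential sentence, and
Lemma~\ref{hard} shows that both (c) and (e) fail.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
Identify the order on objects with that of $\PA$, and put
\[
\chi_0:=\forall^+t\,\exists!x\,H(x,t)\ \wedge\ \forall x\,\exists^+t\,H(x,t).
\]
Suppose that $\PA\wedge\chi_0\wedge\mu_1$ holds at a world $w$ of a real
structure. Then $H$ describes a nondecreasing map $h$ from $[\tm(w),\infty)$
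onto the objects. If there is a nonstandard object, the instants with standard
value have a supremum $r$. If $h(r)$ is standard, then $h(r)+1$ is attained
above $r$, which is impossible. If $h(r)$ is nonstandard, then $h(r)-1$ is
attained below $r$, which gives a smaller upper bound. So the objects are
standard.

The premise $\mu_2$ implies $\mu_1$ in the presence of $\PA$ and the sequential
sentence
\[
\chi_1:=\forall^s t\,\forall x\forall x'\,\bigl(H(x,t)\wedge x'<x\to
\dia{a(s,t)}\,\forall^+t'\,\neg H(x',t')\bigr).
\]
Indeed, a violation of $\mu_1$ at $t\le t'$ would give a successor at time $t$
where $H(x',t')$ fails, contrary to $\mu_2$.

All these sentences hold together in a real structure with objects $\N$. Take a
root at time $0$ with one $a(0,t)$-successor for each $t\ge0$, and let $H(x,t)$
mean $x=\fl t$ in every world. Thus $\mu_i\wedge\chi_0\wedge\chi_1$ is
standardizing for $i=1,2$. Since $\chi_0$ and $\chi_1$ are sequential,
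Lemma~\ref{hard} gives the theorem.
\end{proof}

\end{document}
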